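# HOW MUCH QUASI-CONVEXITY SURVIVES FINITE TRAINING? TIGHT BOUNDS FOR FAIR BATCH SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair batch selection samples a group more often when its loss is too high. FairBatch justifies this rule by showing that, at exact minimizers, the loss gap between two groups is monotone in the sampling ratio. It then replaces the minimizers by a fixed number of gradient steps. We ask how much monotonicity survives this replacement. For smooth convex losses, $T$ gradient steps and ratio increments of size $\alpha$, we determine the worst-case total movement of the gap in the wrong direction. With $n=1/(\alpha\sqrt T)$ and in normalized units, it is

$$\Theta\Big(\min\Big\{n^2,\ \frac{n}{\ln(2+n)},\ \sqrt T\Big\}\Big).$$

In particular, the worst case over fine increments *grows* with the length of training. We also show how to restore monotonicity. The gap averaged over the training run, minus an explicit logarithmic term, is exactly monotone for every $T$. This guarantee extends to equalized odds and to any number of groups.

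## 1 INTRODUCTION

Changing how often each sensitive group is sampled is one of the simplest ways to make a model fairer. FairBatch (Roh et al., 2021) does so by a sign rule: it compares the losses of two groups and moves the sampling ratio by $\alpha$ toward the group that is worse off.

The rule rests on a quasi-convexity lemma. If the model exactly minimizes the reweighted loss, raising a group's weight never increases its loss relative to the other group's. The squared gap therefore has a single valley, and the sign of the gap points toward it. Exact minimization is expensive, so FairBatch reads the sign after finitely many gradient steps. The lemma says nothing about this model.

One might expect the lemma to hold up to an error that vanishes with the optimization error. We show that it does not. For every large $T$, the sign rule can stop at constant unfairness while a perfectly fair ratio lies in the opposite direction.

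Our main result measures the failure up to absolute constants. Sweep the ratio from 0 to 1 in increments of $\alpha$, and add up all movements of the gap in the wrong direction. Standard convergence and stability estimates bound this total by $O(\min\{n^2,1/\alpha,T\})$. We prove that the worst case has order $\min\{n^2,n/\ln(2+n),\sqrt T\}$. The total thus vanishes uniformly if and only if $\alpha\sqrt T\to\infty$.

We then give a version of the lemma that holds for every training budget. It requires averaging the gap over the checkpoints of the run, and leaves the training algorithm unchanged.

The next sections define the problem, state the results, extend them to more groups, and discuss earlier work. All proofs are in the appendix.

## 2 BILEVEL OPTIMIZATION WITH A TRAINING BUDGET

**Preliminaries** Let $f$ and $g$ be the losses of two groups, and let

$$L_\lambda=\lambda f+(1-\lambda)g,\qquad c=f-g,\qquad \lambda\in[0,1].$$

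For equal opportunity, FairBatch adds a term $h$ for the negative examples. Replacing $f,g$ by $f+h,g+h$ absorbs this term and leaves $c$ unchanged.

An *instance* consists of $f$, $g$ and an initial model $w^{(0)}$ such that

1. $f$ and $g$ are convex and $\beta$-smooth, meaning that their gradients are $\beta$-Lipschitz;
2. every $L_\lambda$ has a minimizer $w_\lambda^\star$ within distance $R$ of $w^{(0)}$.

Training is gradient descent from $w^{(0)}_\lambda=w^{(0)}$, which may be a pre-trained model:

$$w_\lambda^{(t+1)}=w_\lambda^{(t)}-\tfrac1\beta\nabla L_\lambda(w_\lambda^{(t)}).$$

The *gap* after $T$ steps is $\Delta_T(\lambda)=c(w_\lambda^{(T)})$, and the outer objective is $F_T=\Delta_T^2$. The *sign rule* replaces $\lambda$ by $\lambda+\alpha\operatorname{sign}\Delta_T(\lambda)$, clipped to $[0,1]$.

**Problem Definition** Take $f(w)=w^2/2$, $g(w)=(w+1)^2/4$, $w^{(0)}=2$ and $\beta=1$. Then

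$$c(w_\lambda^\star)=\frac1{(1+\lambda)^2}-\frac12,\qquad \Delta_1(\lambda)=\frac{(1+\lambda)^2}{16}-\frac12 .$$

The first curve decreases, as the lemma predicts, while the second increases. To measure this effect, we define the *backtracking* at increment $\alpha\in(0,1]$ as

$$B(\alpha,T)=\sum_{i=0}^{N-1}\big(\Delta_T((i+1)\alpha)-\Delta_T(i\alpha)\big)_+,\qquad N=\lfloor1/\alpha\rfloor .$$

With exact minimizers this sum is zero. We ask how large it can be after $T$ steps.

## 3 THE GAP AFTER FINITELY MANY STEPS

Throughout, $c_0$ and $C$ denote positive absolute constants.

### 3.1 LAST ITERATE

The usual convergence rate of gradient descent gives, for $\lambda<\lambda'$,

$$\Delta_T(\lambda')-\Delta_T(\lambda)\le\frac{\beta R^2}{(\lambda'-\lambda)T}.\tag{1}$$

This permits a reversal of constant size on a window of width about $1/T$. Such reversals occur.

**Proposition 1** (A reversal that does not shrink)**.** *For every $T\ge401$ there are an instance on $\mathbb R^3$ and a ratio $\lambda_0\le9/T$ with $\Delta_T(0)\le-c_0\beta R^2$ and $\Delta_T(\lambda_0)\ge c_0\beta R^2$.*

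By continuity, this instance has a perfectly fair ratio. By (1), its gap is at most $-c_0\beta R^2/2$ for all $\lambda\ge2/(c_0T)$. So for any $\alpha\ge2/(c_0T)$, the sign rule started at a multiple of $\alpha$ walks to 0 and stays there. With exact minimizers, staying at an endpoint would certify global optimality.

Our main theorem describes how reversals accumulate.

**Theorem 2** (Tight bound on backtracking)**.** *Let $n=1/(\alpha\sqrt T)$ and*

$$\Phi(\alpha,T)=\min\Big\{n^2,\ \frac n{\ln(2+n)},\ \sqrt T\Big\}.$$

*(a) Every instance, in any dimension, satisfies $B(\alpha,T)\le C\beta R^2\,\Phi(\alpha,T)$ for all $\alpha\in(0,1]$ and $T\ge1$.*

*(b) For all $\alpha\in(0,1]$ and $T\ge2^{19}$, some instance of dimension $O(\ln T)$ satisfies $B(\alpha,T)\ge c_0\beta R^2\,\Phi(\alpha,T)$.*

There are three regimes, with boundaries given up to constants:

| Increment | Worst-case $B/(\beta R^2)$ |
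|---|---|
| $\alpha\ge T^{-1/2}$ | $\Theta(1/(\alpha^2T))$ |
| $1/(T\ln T)\le\alpha\le T^{-1/2}$ | $\Theta(n/\ln(2+n))$ |
| $\alpha\le1/(T\ln T)$ | $\Theta(\sqrt T)$ |

In the instances for (b) with $n\le T/16$, every second increment moves the gap the wrong way. At $n=T/16$, the gap also changes sign $\Omega(\sqrt T)$ times, so $F_T$ has that many separated global minima. The instances depend on $T$. We do not claim that one fixed problem deteriorates with training.

The logarithm comes from convexity. A reversal between neighboring ratios constrains the models at about $\ln n$ larger scales. The upper bound adds up these constraints, and the lower bound meets them with one block of coordinates per scale.

### 3.2 AVERAGED GAP

Let

$$\bar\Delta_T(\lambda)=\frac1T\sum_{t=1}^T\Delta_t(\lambda).$$

This is the expected gap of a uniformly random checkpoint of the run.

**Theorem 3** (Quasi-convexity for every budget)**.** *For every instance and $T\ge1$, the function*

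$$\lambda\mapsto\bar\Delta_T(\lambda)-\frac{\beta R^2}{2T}\ln\frac\lambda{1-\lambda}$$

*is nonincreasing on $(0,1)$, so its square is quasi-convex. If $f-g$ is affine, $\bar\Delta_T$ itself is nonincreasing. Moreover, $\bar\Delta_T$ and $\lambda\mapsto w^{(T)}_\lambda$ are Lipschitz, and*

$$\int_0^1(\bar\Delta_T')_+\,\mathrm d\lambda\le\beta R^2\,\frac{2+\ln(8T)}T,\qquad \int_0^1\big\|\partial_\lambda w_\lambda^{(T)}\big\|^2\,\mathrm d\lambda\le121R^2T.\tag{2}$$

Even without the logarithmic term, averaging reduces the worst backtracking over all increments from order $\sqrt T$ to $O(\ln(2T)/T)$. The instances in Section 3.1 have affine $f-g$, so averaging removes their reversals entirely.

## 4 EXTENSIONS TO OTHER FAIRNESS MEASURES

**Many Groups** Let $f_1,\dots,f_K$ be convex and $\beta$-smooth. For a probability vector $p$, train on $L_p=\sum_kp_kf_k$, and assume every $L_p$ has a minimizer within distance $R$ of $w^{(0)}$. Write $\bar f_k(p)=\frac1T\sum_{t=1}^Tf_k(w_p^{(t)})$.

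**Theorem 4.** *For all probability vectors $p,q$ with positive entries,*

$$\sum_k(p_k-q_k)\big(\bar f_k(p)-\bar f_k(q)\big)\le\frac{\beta R^2}{2T}\sum_k(p_k-q_k)\ln\frac{p_k}{q_k}.$$

*That is, $p\mapsto\big(\frac{\beta R^2}{2T}\ln p_k-\bar f_k(p)\big)_k$ is a monotone operator.*

**Equalized Odds** Take one loss for each pair of a label and a sensitive group, and fix the total weight of each label. By Theorem 4, equalizing the corrected losses within each label is a monotone variational inequality for every $T$.

## 5 RELATED WORK

**Fair Reweighting** The quasi-convexity lemma is due to Roh et al. (2021). Zeng et al. (2021) derive descent directions for several ratios, again at exact minimizers. Roy et al. (2023) study optimization over the Pareto set of strongly convex objectives, and Tanji et al. (2026) choose group weights for fairness by bilevel optimization. Byrd & Lipton (2019) and Zhao & Thrampoulidis (2026) show that the effect of reweighting depends on the length of training. We know of no earlier tight bound on the failure of monotonicity under finite training.

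**Unrolled Optimization** Grazzi et al. (2020) prove convergence of derivatives through an inner solver that is a contraction. Scieur et al. (2022) show for quadratics that the error of these derivatives can grow before it decays. Without strong convexity, the nonexpansiveness argument of Hardt et al. (2016) gives $\|\partial_\lambda w_\lambda^{(T)}\|=O(RT)$. Inequality (2) improves this to $O(R\sqrt T)$ in root mean square over $\lambda$.

**Proof Techniques** For gradient flow, monotonicity of the averaged gap follows from the classical contraction estimate for subgradient flows (Brézis, 1973). In control theory this is a case of incremental passivity (Pavlov & Marconi, 2008). Theorem 3 is a counterpart for explicit steps, and it controls the discretization error by a device familiar from variance reduction (Johnson & Zhang, 2013). Our lower bounds prescribe the iterates first and fit a convex function afterward, as in performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). The logarithm in Theorem 2 was suggested by the one in triangular truncation (Kwapień & Pełczyński, 1970).

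## 6 CONCLUSION

We determined, up to absolute constants, how far finite training can take the loss gap from the monotonicity behind FairBatch. We also showed that averaging over the run, with a small explicit correction, restores monotonicity for any number of groups. The results concern convex training losses and full gradients from a common initial model. They do not cover minibatch noise or a ratio that changes during the run. Whether the $\sqrt T$ growth occurs in a fixed dimension remains open.

## A APPENDIX

Appendix A.1 collects standard facts. Appendices A.2 and A.3 prove the positive results, and Appendices A.4–A.6 construct the examples.

### A.1 NORMALIZATION AND STANDARD FACTS

Replace each loss $\ell(w)$ by $\beta\rho^2\ell(w/\rho)$ and scale the initial model by $\rho$. This multiplies smoothness by $\beta$, iterates by $\rho$, and gaps by $\beta\rho^2$. Hence the examples need only have $\beta=1$ and $R\le C$. For the positive results we assume $\beta=R=1$ and $w^{(0)}=0$. Adding a constant to $f$, we also assume $c(0)=0$.

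We use the following facts about a convex 1-smooth function $L$ (Bauschke & Combettes, 2017; Beck & Teboulle, 2009). Its gradient is cocoercive:

$$\langle\nabla L(w')-\nabla L(w),w'-w\rangle\ge\|\nabla L(w')-\nabla L(w)\|^2 .$$

Equivalently, the gradient step $G=I-\nabla L$ satisfies

$$\|Gw'-Gw\|^2+\|(w'-w)-(Gw'-Gw)\|^2\le\|w'-w\|^2.\tag{3}$$

Along gradient descent, the gradient norm and the distance to each minimizer are nonincreasing. A step from $w$ lowers $L$ by at least $\|\nabla L(w)\|^2/2$. If a minimizer lies within distance 1 of the start, then $L(w^{(t)})-\min L\le1/(2t)$.

Summing the decreases over steps $\lceil T/2\rceil,\dots,T$ gives

$$\|\nabla L_\lambda(w_\lambda^{(T)})\|\le2/T.\tag{4}$$

All iterates lie in the ball of radius 2. Since $f$ and $g$ have minimizers in the unit ball, we have $\|\nabla c\|\le6$ and $|c|\le12$ on the ball of radius 2.

Finally, let $w,w'$ be the final iterates for $\lambda<\lambda'$. Then

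$$(\lambda'-\lambda)(c(w')-c(w))=[L_{\lambda'}(w')-L_{\lambda'}(w)]+[L_\lambda(w)-L_\lambda(w')]\le1/T,$$

which proves (1).

### A.2 PROOF FOR THEOREMS 3 AND 4

Write $w_t=w_\lambda^{(t)}$, $w_t'=w_{\lambda'}^{(t)}$ and $b_t=\nabla c(w_t)$. The gradient step $G$ for $L_{\lambda'}$ satisfies

$$Gw_t'-Gw_t=w_{t+1}'-w_{t+1}+(\lambda'-\lambda)b_t .$$

By (3) and induction, $w_t$ is $6t$-Lipschitz in $\lambda$. So for almost every $\lambda$, all derivatives $\delta_t=\partial_\lambda w_t$ exist. Fix such a $\lambda\in(0,1)$ and put $d_t=\delta_t-\delta_{t+1}$. Dividing (3) by $(\lambda'-\lambda)^2$ and letting $\lambda'\to\lambda$ gives

$$\|\delta_{t+1}+b_t\|^2+\|d_t-b_t\|^2\le\|\delta_t\|^2 .$$

Since $\|b_t\|^2+\|d_t-b_t\|^2\ge\|d_t\|^2/2$, we obtain

$$2\langle b_t,\delta_{t+1}\rangle\le\|\delta_t\|^2-\|\delta_{t+1}\|^2-\tfrac12\|d_t\|^2.\tag{5}$$

Let $\tilde b_t=b_t-\nabla c(w_\lambda^\star)$. Summation by parts, with $\delta_0=0$, gives

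$$\sum_{t=0}^{T-1}\langle b_{t+1}-b_t,\delta_{t+1}\rangle=\langle\tilde b_T,\delta_T\rangle+\sum_{t=0}^{T-1}\langle\tilde b_t,d_t\rangle .$$

Add twice this identity to the sum of (5) over $0\le t<T$. Using $\Delta_t'=\langle b_t,\delta_t\rangle$ and $2\langle x,y\rangle\le2\|x\|^2+\|y\|^2/2$, we get

$$T\bar\Delta_T'(\lambda)+\tfrac14\|\delta_T\|^2\le\sum_{t=0}^T\|\tilde b_t\|^2.\tag{6}$$

The right side is zero if $c$ is affine. It is always at most $8T$, because $\|\tilde b_t\|\le2\|w_t-w_\lambda^\star\|\le2$.

We bound it more sharply in the setting of Theorem 4, taking $f=L_p$ and $g=L_q$. Put $r=\lambda p+(1-\lambda)q$ and

$$\pi_k=\nabla f_k(w_t)-\nabla f_k(w_\lambda^\star),\qquad \bar\pi=\sum_kr_k\pi_k=\nabla L_\lambda(w_t),\qquad V_t=\sum_kr_k\|\pi_k-\bar\pi\|^2 .$$

Cocoercivity for each $f_k$ gives $\langle\bar\pi,w_t-w_\lambda^\star\rangle\ge\|\bar\pi\|^2+V_t$. Hence

$$\|w_{t+1}-w_\lambda^\star\|^2\le\|w_t-w_\lambda^\star\|^2-2V_t,$$

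so $\sum_tV_t\le1/2$. Also $\tilde b_t=\sum_k(p_k-q_k)(\pi_k-\bar\pi)$. By Cauchy–Schwarz,

$$\sum_t\|\tilde b_t\|^2\le\frac12\sum_k\frac{(p_k-q_k)^2}{\lambda p_k+(1-\lambda)q_k}.$$

Substituting this in (6) and integrating over $\lambda$ proves Theorem 4.

The same bound with $p=(1,0)$ and $q=(0,1)$ gives

$$T\bar\Delta_T'(\lambda)+\tfrac14\|\delta_T\|^2\le\min\Big\{8T,\ \frac1{2\lambda(1-\lambda)}\Big\}.$$

This proves the monotonicity in Theorem 3. Splitting at $1/(8T)$ and $1-1/(8T)$, the right side integrates to at most $2+\ln(8T)\le5T$, which gives the first bound in (2). Since $|\bar\Delta_T|\le12$, we also get $\int\|\delta_T\|^2\le4(24T+5T)\le121T$. □

### A.3 PROOF FOR THEOREM 2(a)

For $0\le i\le N$, write

$$w_i=w_{i\alpha}^{(T)},\qquad c_i=c(w_i),\qquad \ell_i=L_{i\alpha}(w_i),\qquad v_i=\nabla L_{i\alpha}(w_i).$$

Set $w_i=w_0$ for $i<0$ and $w_i=w_N$ for $i>N$, and let $D_i=w_{i+1}-w_i$. By (2) and Cauchy–Schwarz,

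$$\sum_i\|D_i\|^2\le121\alpha T,\qquad \sum_i\|D_i\|\le11\sqrt T.\tag{7}$$

Thus $B\le66\sqrt T$. By (1), $B\le N/(\alpha T)\le n^2$. These two bounds prove the claim when $n<16$ or $n>T$. It remains to show $B\le Cn/\ln n$ for $16\le n\le T$.

**One scale** Let $J=\lfloor\frac12\log_2n\rfloor$ and fix $s\in\{2,4,\dots,2^J\}$. Note that $2s\le2\sqrt n\le N$. Convexity of $L_{j\alpha}$ gives, for $0\le k,j\le N$,

$$(k-j)\alpha c_k\le\ell_k-\ell_j+\langle v_j,w_j-w_k\rangle.\tag{8}$$

Let $s-1\le i\le N-s$. Label $\{i,i+1\}=\{k_-,k_+\}$ so that $c_{k_-}\le c_{k_+}$. Add (8) for the pairs $(k_-,i+s)$ and $(k_+,i+1-s)$. The distances $i+s-k_-$ and $k_+-(i+1-s)$ are equal and at least $s/2$. By (4), replacing $w_{k_-}$ by $w_i$ and $w_{k_+}$ by $w_{i+1}$ costs at most $4\|D_i\|/T$. Therefore

$$\begin{aligned}\frac{s\alpha}2|c_{i+1}-c_i|\le{}&(\ell_i-\ell_{i+1-s})-(\ell_{i+s}-\ell_{i+1})+\frac4T\|D_i\|\\&+\langle v_{i+s},w_{i+s}-w_i\rangle+\langle v_{i+1-s},w_{i+1-s}-w_{i+1}\rangle .\end{aligned}$$

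We sum this over $i$.

- With $m_i=\ell_i-\ell_{i+1-s}$, the loss terms are $m_i-m_{i+s}$, and they telescope to at most $2s$ terms. Each $w_j$ is $1/(2T)$-optimal, so $|\ell_j-\ell_k|\le12\alpha|j-k|+1/(2T)$. The loss terms thus total at most $24\alpha s^2+s/T$.
- The terms in $\|D_i\|$ total at most $44/\sqrt T$, by (7).
- Extend both sums of inner products so that the index of $v$ runs over $0,\dots,N$. This adds at most $4s$ terms, each of absolute value at most $8/T$.

Let $V=\sum_{i=2^J-1}^{N-2^J}|c_{i+1}-c_i|$. Dividing by $s$, we have shown

$$\frac\alpha2V\le24\alpha s+\frac{33}T+\frac{44}{s\sqrt T}+\sum_{j=0}^N\Big\langle v_j,\frac{2w_j-w_{j-s}-w_{j+s}}s\Big\rangle.\tag{9}$$

**All scales** Let $Q_j=\sum_s(2w_j-w_{j-s}-w_{j+s})/s$, where $s$ runs over the $J$ scales. The sequence $Q$ is a convolution of the finitely supported sequence $D$. Its Fourier multiplier at $0<|\omega|\le\pi$ has modulus

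$$\sum_s\frac{|e^{\mathrm is\omega}-1|^2}{s\,|e^{\mathrm i\omega}-1|}\le\frac\pi{2|\omega|}\sum_s\min\Big\{s\omega^2,\frac4s\Big\}\le4\pi .$$

For the last step, split the sum at $s=2/|\omega|$ into two geometric series, each at most $4|\omega|$. By Parseval's identity, (4) and (7),

$$\sum_{j=0}^N\langle v_j,Q_j\rangle\le\frac2T\sqrt{N+1}\cdot4\pi\cdot11\sqrt{\alpha T}\le\frac{391}{\sqrt T}.$$

Summing (9) over the scales now gives

$$V\le\frac{96\sqrt n+870n}J+\frac{66n}{\sqrt T}\le\frac{Cn}{\ln n},$$

where we used $n\le T$. At most $2\sqrt n$ increments are missing from $V$, and each has size at most 24. Hence $B\le V+48\sqrt n\le Cn/\ln n$. □

### A.4 LOSSES WITH PRESCRIBED ITERATES

Let $e$ be the first coordinate vector and $y(w)=\langle e,w\rangle$. Fix an initial model $w^{(0)}$ and finitely many reals $u_i$. To each index $p=(i,t)$ with $1\le t\le T$, assign a point $z_p$, a vector $v_p$ and a value $\psi_p$. Define the *slack*

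$$S(p,q)=\psi_p-\psi_q-\langle v_q,z_p-z_q\rangle .$$

**Lemma 5.** *Suppose that $\|z_p\|\le\rho$ for all $p$, that all slacks are nonnegative, and that*

$$z_{i,1}+v_{i,1}=w^{(0)},\qquad z_{i,t}+v_{i,t}=z_{i,t-1}-u_ie\quad(t\ge2).\tag{10}$$

*Then there is a convex 1-smooth $H$ such that gradient descent on $H+u_iy$ from $w^{(0)}$ has iterates $w^{(t)}=z_{i,t}-u_ie$. For every real $u$, the function $H+uy$ has a minimizer of norm at most $\rho+|u|$.*

*Proof.* Let $\psi(z)=\max_q\{\psi_q+\langle v_q,z-z_q\rangle\}$ on the closed ball of radius $\rho$, and $\psi=+\infty$ outside it. Nonnegative slacks give $v_p\in\partial\psi(z_p)$. Let $H(w)=\min_z\{\psi(z)+\|w-z\|^2/2\}$ be the Moreau envelope. It is convex and 1-smooth, and $\nabla H(z+v)=v$ whenever $v\in\partial\psi(z)$. The formula for the iterates follows from (10) by induction.

If $z$ minimizes $\psi+uy$, then $-ue\in\partial\psi(z)$. Hence $z-ue$ minimizes $H+uy$. □

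For piecewise linear paths, a prime will denote the left derivative. The initial time belongs to the first piece.

### A.5 PROOF FOR PROPOSITION 1

Let $m=\lfloor(T-1)/4\rfloor\ge100$, and give step $t$ the time $\tau=(t-1)/m\le4.03$. Let $a(\tau)\in\mathbb R^2$ be the piecewise linear path that visits

$$(0,0),\quad(-1,0),\quad(-\tfrac12,\tfrac12),\quad(0,\tfrac12),\quad(\tfrac1{20},\tfrac14)$$

at times $0,1,2,3,4$, with the last piece extended to time $4.03$. Then $\|a'\|\le1$. Checking the endpoints of each piece shows that

$$\langle a'+e,a\rangle\le0\quad\text{on each closed piece}.\tag{11}$$

Let $\zeta$ start at 0 and have slopes $12,9,6,3$ on the four pieces. Put $\gamma=(a,\zeta)$.

We use two trajectories, with $u_\pm=\pm1/m$ and

$$z=(\pm a,\zeta),\qquad v=-\tfrac1m\big(\pm(a'+e),\zeta'\big),\qquad \psi=-\frac1m\Big(\langle e,a\rangle+\int_0^\tau\|\gamma'\|^2\Big).$$

These satisfy (10) with $w^{(0)}=(0,0,-12/m)$.

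Let $d$ be the distance from $\tau_p$ to the piece containing $\tau_q$. If $p$ and $q$ are on the same trajectory, then

$$mS(p,q)=\int_{\tau_q}^{\tau_p}\langle\gamma'(\tau_q)-\gamma'(\tau),\gamma'(\tau)\rangle\,\mathrm d\tau\ge7d .$$

Indeed, the integrand vanishes on the piece of $\tau_q$. Elsewhere, taking the orientation of the integral into account, $\zeta$ contributes at least 9 per unit time and $a$ at least $-2$.

If $p$ and $q$ are on opposite trajectories, there is an additional term $-2\langle a'(\tau_q)+e,a(\tau_p)\rangle$. By (11), it is at least $-4d$. So all slacks are nonnegative.

Take $H$ from Lemma 5, and set $g=H-y/m$ and $f=g+y$. This is an instance with $\beta=1$ and $R\le C$. The ratios $0$ and $\lambda_0=2/m\le9/T$ correspond to $u_-$ and $u_+$. Therefore

$$-\Delta_T(0)=\Delta_T(\lambda_0)\ge\frac1{20}-\frac1m\ge\frac1{25}.\qquad\square$$

### A.6 PROOF FOR THEOREM 2(b)

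We may assume $n\le T/16$. Otherwise, replace $\alpha$ by an integer multiple for which $n\in[T/32,T/16]$. Backtracking on the coarser grid is no larger, and $\Phi$ still has order $\sqrt T$.

**Parameters** Set

$$M=T-2,\qquad J=\max\{16,\lceil\log_2n\rceil\},\qquad \sigma=\frac{\lfloor M/2^{J+2}\rfloor}M .$$

Since $2^{J+2}\le M$, the number $M\sigma$ is a positive integer and $2^{-J-3}\le\sigma\le2^{-J-2}$.

For $1\le k\le J$, let $\sigma_k=2^k\sigma\le1/4$. Let $a_1=1$ and $a_k=J^{-1/2}$ for $k\ge2$, so that $\sum_ka_k^2\le2$. For $0\le i\le N$, let

$$b=\frac{22\sigma}{\alpha\sqrt M},\qquad u_i=bi\alpha,\qquad \xi_i=(-1)^{i+1},\qquad \nu=\min\Big\{\frac12,\frac1{528J\sigma\sqrt M}\Big\}.$$

Then $22\sigma n\le b\le6$. Also $\nu\ge22/\sqrt M$, because $J\ge16$ and $M\ge44^2$.

We define the data of Lemma 5 in orthogonal blocks of coordinates. Values add over blocks, and so do slacks.

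We first treat the steps $t\ge3$, which get times $\tau=(t-2)/M$. All breakpoints $1-\sigma_k$ are such times. For $p=(i,t)$ and $q=(j,t')$, write $d=|i-j|$.

**The gap coordinate** Put $\theta=(\tau-1+\sigma_1)_+$ and $\chi=\mathbb 1(\tau>1-\sigma_1)$. In the first coordinate, set

$$z=-u_i+\xi_i\nu\theta,\qquad v=-u_i-\frac{\xi_i\nu\chi}M,\qquad \psi=\frac{u_i^2}2-u_i\xi_i\nu\theta-\frac{\nu^2\theta}M .$$

Expanding the slack $S_0$ of this block gives

$$MS_0=\frac M2(u_i-u_j)^2+\nu(u_j-u_i)(M\xi_i\theta_p+\xi_j\chi_q)-\nu^2\theta_p\big(1-(-1)^d\chi_q\big).$$

By the choice of $\nu$ and since $1/M\le\sigma$,

$$MS_0\ge242\sigma^2d^2-E_1-E_2,\tag{12}$$

where

$$E_1=\frac{d(\theta_p+\sigma\chi_q)}{24J}\le\frac{\sigma d}{8J},\qquad E_2=\nu^2\theta_p\big(1-(-1)^d\chi_q\big).$$

**One block for each scale** For $1\le k\le J$, let $\gamma_k=(r_k,\zeta_k)$ be a planar path from the origin with two pieces.

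- It is *expanding* for $\tau\le1-\sigma_k$, with velocity $U=(\eta_k,4a_k)$, where $\eta_k=2a_k\sigma_k/(1-\sigma_k)\le3a_k\sigma_k\le a_k$.
- It is *contracting* afterward, with velocity $W=(-a_k,2a_k)$.

Thus $r_k$ rises to $2a_k\sigma_k$ and then falls to $a_k\sigma_k$. Let $o_i=(\cos(2\pi i/2^k),\sin(2\pi i/2^k))$. In a new copy of $\mathbb R^3$, set

$$z=(r_ko_i,\zeta_k),\qquad v=-\tfrac1M(r_k'o_i,\zeta_k'),\qquad \psi=-\frac1M\int_0^\tau\|\gamma_k'\|^2 .$$

The slack of this block is

$$MS_k=\int_{\tau_q}^{\tau_p}\langle\gamma_k'(\tau_q)-\gamma_k'(\tau),\gamma_k'(\tau)\rangle\,\mathrm d\tau-r_k'(\tau_q)\,r_k(\tau_p)\Big(1-\cos\frac{2\pi d}{2^k}\Big).$$

The integral is zero when both times lie in the same piece. Otherwise it is at least $2a_k^2|\tau_p-1+\sigma_k|$, since both $\langle U-W,W\rangle$ and $\langle U-W,U\rangle$ are at least $2a_k^2$. We claim that

$$MS_k\ge P_k-120a_k^2\sigma^2d^2,\tag{13}$$

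where

$$P_k=\begin{cases}2a_k^2(\tau_p-1+\sigma_k)_+&\text{if block $k$ is expanding at }\tau_q,\\ a_k^2\sigma_k\,\mathbb 1\big(\cos(2\pi d/2^k)\le0\big)&\text{if it is contracting at }\tau_q.\end{cases}$$

In the expanding case, the subtracted term is at most

$$3a_k\sigma_k\cdot2a_k\sigma_k\cdot\frac{2\pi^2d^2}{4^k}\le120a_k^2\sigma^2d^2 .$$

In the contracting case, both contributions to $MS_k$ are nonnegative. Put $x=(1-\sigma_k-\tau_p)_+$, so that $r_k(\tau_p)\ge a_k(\sigma_k-x)$. If the cosine is nonpositive, then $MS_k\ge2a_k^2x+a_kr_k(\tau_p)\ge a_k^2\sigma_k$. This proves (13).

**The total slack** By (12) and (13),

$$M\sum_{k=0}^JS_k\ge2\sigma^2d^2+\sum_{k=1}^JP_k-E_1-E_2.\tag{14}$$

First, $E_2\le P_1/2$. If $\chi_q=0$, then $E_2\le\theta_p/4$ and $P_1=2\theta_p$. If $\chi_q=1$ and $d$ is even, then $E_2=0$. If $\chi_q=1$ and $d$ is odd, then $E_2\le\sigma_1/2$ and $P_1=\sigma_1$.

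Next consider $E_1$. It vanishes for $d=0$. If $d>2^{J-1}$, then $\sigma d>1/16$, so $E_1\le2\sigma^2d^2$. Otherwise, choose $k\in\{1,\dots,J\}$ with $2^{k-2}<d\le2^{k-1}$. Then $\cos(2\pi d/2^k)\le0$, and there are two cases.

1. Block $k$ is contracting at $\tau_q$. Then $P_k\ge\sigma_k/J\ge2\sigma d/J\ge2E_1$.
2. Block $k$ is expanding at $\tau_q$. Then $\chi_q=0$, so $E_1=d\theta_p/(24J)$. If $\theta_p>0$, we have $\tau_p-1+\sigma_k=(2^{k-1}-1)\sigma_1+\theta_p\ge d\theta_p$. Hence $P_k\ge2d\theta_p/J\ge2E_1$.

In both cases $E_1\le P_k/2$. Therefore the right side of (14) is nonnegative.

**The first two steps** In all blocks so far, let $w^{(0)}=0$. For $t=1,2$, set $v=0$, $\psi=0$, $z_{i,1}=0$ and $z_{i,2}=-u_ie$. Then (10) holds at every step, and slacks among the first two steps are zero.

All points, vectors and values are bounded by absolute constants, because $u_i\le6$ and $\sum_ka_k^2\le2$. So slacks between a step $t\le2$ and a step $t'\ge3$, in either order, are at least $-\kappa^2/2$ for an absolute constant $\kappa$.

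Add one last coordinate, with initial value $5\kappa$ and the following data for every $i$:

| $t$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| $z$ | $3\kappa$ | $\kappa$ | 0 | 0 |
| $v$ | $2\kappa$ | $2\kappa$ | $\kappa$ | 0 |
| $\psi$ | $11\kappa^2/2$ | $3\kappa^2/2$ | 0 | 0 |

This coordinate satisfies (10). Its slack is zero within $\{1,2\}$ and within $\{3,\dots,T\}$, and at least $\kappa^2/2$ between these sets in either order. All total slacks are now nonnegative.

**The instance** Take $H$ from Lemma 5, and set $g=H$ and $f=H+by$. This is an instance of dimension $3J+2=O(\ln T)$ with $\beta=1$ and $R\le C$. Since $L_{i\alpha}=H+u_iy$,

$$\Delta_T(i\alpha)=b(-2u_i+\xi_i\nu\sigma_1)=2b\sigma\Big((-1)^{i+1}\nu-\frac{22i}{\sqrt M}\Big).\tag{15}$$

For every even $i<N$, the next increment is $b\sigma(4\nu-44/\sqrt M)\ge2b\sigma\nu$. There are at least $1/(4\alpha)$ such $i$. Using $b\ge22\sigma n$ and $1/\alpha=n\sqrt T$, we obtain

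$$B(\alpha,T)\ge11\sigma^2n^2\nu\sqrt T\ge\min\Big\{5\sigma^2n^2\sqrt T,\ \frac{\sigma n^2}{48J}\Big\}.$$

Up to absolute constants, $\sigma$ equals $1/(1+n)$ and $J$ equals $\ln(2+n)$. The last bound therefore has order $n^2$ for $n\le1$ and order $\min\{\sqrt T,n/\ln(2+n)\}$ for $n\ge1$. This proves the theorem.

Finally, at $n=T/16$ the number $\nu$ is bounded below by an absolute constant. The sign of (15) alternates for $i<\nu\sqrt M/22$, which gives the $\Omega(\sqrt T)$ sign changes stated in Section 3.1. □
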